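# When Costlier Control Is Exerted Sooner: Sharp Bounds for Singular Cash Management under Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether higher control costs widen the optimal control band of an ambiguity-averse cash manager. Cash follows an arithmetic Brownian motion with drift $\alpha$ and volatility $\sigma$, holding costs are piecewise linear, and the discount rate is $\rho$. Drift distortions carry an even convex penalty, and $\kappa\in[0,\infty]$ is the supremum of those with finite penalty. We prove a sharp lower bound on the response of the upper barrier, and of the width of the band, to the cost of downward control. Each is nondecreasing in that cost, for all admissible cost parameters, if and only if $4\kappa(\kappa+\alpha/\sigma)\le\rho$. Under $\kappa$-ignorance, starting from symmetric parameters, the condition for the barrier is $\kappa^2\le 2\rho$. The claim of Archankul, Ferrari, Hellmann and Thijssen (2025) that raising either cost expands both barriers is therefore false, and it fails in their own base case. When both costs rise together in the symmetric model, $\kappa$-ignorance is the only penalty under which the band never narrows, whatever the discount rate and cost levels. Under a relative entropy penalty, doubling the costs can almost halve the band.

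*Keywords:* Singular control, Ambiguity, Comparative statics, Variational preferences

## 1 Introduction

A firm that pays more to move cash should be slower to move it. In the Brownian storage model of Harrison and Taksar (1983), this is a theorem: raising either proportional control cost pushes both barriers outward. Matomäki (2012) and Ferrari and Vargiolu (2020) give results of this kind for more general diffusions. In this paper we determine how much of this principle survives when the decision maker (DM) is ambiguity averse.

Our starting point is Archankul, Ferrari, Hellmann and Thijssen (2025), henceforth AFHT. They study cash management under the $\kappa$-ignorance of Chen and Epstein (2002). Their Proposition 6 states that, from symmetric parameters, both barriers expand when either control cost increases. They also describe the relative entropy model of Chakraborty, Cohen and Young (2023) as closely related, and note that its nonlinear Bellman equation is an obstacle to analytical comparative statics. One may therefore hope to extend their result in two directions, to asymmetric parameters and to other models of ambiguity.

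We find the exact limit of both extensions. We keep the arithmetic Brownian motion and the piecewise linear holding costs of AFHT. We allow any even convex penalty on drift distortions, which gives a class of variational preferences (Maccheroni, Marinacci and Rustichini, 2006) containing both models.

Our first result, Theorem 2, is a sharp lower bound on the response of the band to the cost $u$ of downward control. The upper barrier and the width are nondecreasing in $u$ for all cost parameters exactly when $4\kappa(\kappa+\alpha/\sigma)\le\rho$. Otherwise there are costs at which dearer payouts lead the firm to pay out sooner and, under the reference prior, at a higher long-run rate. This happens at every discount rate if the DM entertains unbounded distortions.

Theorem 3 treats the symmetric $\kappa$-ignorance model of AFHT. Raising $u$ lowers the upper barrier for some cost levels exactly when $\kappa^2>2\rho$. The fall can be by an arbitrarily large factor, but it stops above $\sigma\log 2/(2\kappa)$, and this floor is sharp. Both ambiguous base cases in Figure 2 of AFHT are counterexamples to their Proposition 6.

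Theorem 4 raises both control costs together in the symmetric model, and computes the largest possible proportional narrowing for every penalty. No narrowing is possible under $\kappa$-ignorance, and under every other penalty some is. The same computation identifies the penalties under which risk never narrows the symmetric band. Relative entropy is the boundary case.

Among later papers, the nearest to ours is Azze, D'Auria and Ferrari (2026). In an ergodic jump-diffusion model with ambiguity, they report numerically that changes in intervention costs tilt the band toward the cheaper side. Archankul and Thijssen (2025) study comparative statics numerically under smooth ambiguity, and Gwee and Zervos (2025) solve a two-sided risk-sensitive ergodic problem. Boundaries that are not monotone in transaction costs also arise, without ambiguity, in the Merton problem (Hobson, Tse and Zhu, 2019). We know of no earlier proof of the thresholds or bounds given here. Our construction of the value function is of a standard kind. It combines shooting, as in Cohen (2019), with a reduction to first-order equations, as in Hobson, Tse and Zhu (2019).

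Section 2 sets up the model and Section 3 solves it. Sections 4, 5 and 6 contain the three main results. Section 7 discusses their managerial content and Section 8 concludes.

## 2 Cash-Management Model with Penalized Drift Ambiguity

Let $B$ be a standard Brownian motion under the reference prior $\mathsf P$, with its augmented filtration. Fix $\alpha\in\mathbb R$ and $\sigma,\rho>0$, and write $a=\sigma^2/2$. A *control policy* is a pair $(L,U)$ of adapted, right-continuous, nondecreasing processes with $L_{0-}=U_{0-}=0$. It is *feasible* if the cash process
$$X_t=x+\alpha t+\sigma B_t+L_t-U_t$$
is bounded by a constant. Holding costs accrue at rate $c(x)=\hat c\,x^++\check c\,x^-$, and the unit costs of $L$ and $U$ are $\ell$ and $u$. We call the costs *admissible* if
$$0<\rho\ell<\check c,\qquad 0<\rho u<\hat c,$$
and we assume this throughout. The parameters are *symmetric* if $\alpha=0$, $\ell=u$ and $\hat c=\check c$.

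Preferences are described by an even convex function $g:\mathbb R\to[0,\infty)$ with $g(0)=0$. Its conjugate $f(\theta)=\sup_z\{\theta z-g(z)\}$ is the penalty. Let $\Theta$ be the set of progressively measurable processes $\theta$ such that $\theta$ and $f(\theta)$ are bounded. On each finite horizon, Girsanov's theorem gives a measure $\mathsf P^\theta$ under which $B_t+\int_0^t\theta_s\,ds$ is a Brownian motion. The minimal cost function is
$$V(x)=\inf_{(L,U)}\ \sup_{\theta\in\Theta}\ \lim_{T\to\infty}\mathsf E^\theta[\mathcal C_T],\qquad 
\mathcal C_T=\int_{[0,T]}e^{-\rho t}\big\{(c(X_t)-f(\theta_t))\,dt+\ell\,dL_t+u\,dU_t\big\},$$
where the infimum is over feasible policies.

The two leading cases are the following.

- **$\kappa$-ignorance:** $g(z)=\kappa|z|$. The penalty is zero on $[-\kappa,\kappa]$ and infinite elsewhere. This is the model of AFHT, and it includes expected cost minimization as $\kappa=0$.
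- **Relative entropy:** $g(z)=\gamma z^2/2$ with $\gamma>0$, so that $f(\theta)=\theta^2/(2\gamma)$ (Hansen and Sargent, 2001).

In general we put
$$\kappa=\lim_{z\to\infty}\frac{g(z)}{z}\in[0,\infty],\qquad H(p)=\alpha p+g(\sigma p).$$
We write $g'$ and $H'$ for left derivatives. Thus $H'$ is nondecreasing, with limits $\alpha\pm\kappa\sigma$ at $\pm\infty$.

The *control band policy* for $[\underline x,\overline x]$ moves the initial state to the nearest point of this interval and then reflects $X$ at its ends. Its *width* is $W=\overline x-\underline x$.

## 3 A Verification Theorem

Define
$$\mathcal N\varphi=a\varphi''+H(\varphi')-\rho\varphi+c .$$
In the variables $v=\varphi'$ and $q=\rho\varphi-c$, the equation $\mathcal N\varphi=0$ becomes
$$a v'=q-H(v),\qquad q'=\rho v-c'. \tag{1}$$
The *left branch* is the solution of (1) with $c'\equiv-\check c$, run forward from $(v,q)=(-\ell,H(-\ell))$. The *right branch* is the solution with $c'\equiv\hat c$, run backward from $(u,H(u))$.

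**Lemma 1.** *Both branches exist globally, and $v$ is strictly increasing in $x$ on each. Its range is $[-\ell,\infty)$ on the left branch and $(-\infty,u]$ on the right branch. Let $w_-(p)$ and $w_+(p)$ be the slopes $v'$ of the two branches at the point where $v=p$. These functions are continuous, vanish at $-\ell$ and $u$ respectively, and are positive and locally Lipschitz elsewhere. Almost everywhere,*
$$a w_-'=\frac{\check c+\rho p}{w_-}-H'(p),\qquad a w_+'=-\frac{\hat c-\rho p}{w_+}-H'(p). \tag{2}$$
*Moreover, $\int_{-\infty}^u dp/w_+=\infty$. For fixed $P>0$, the integral $\int_{-P}^u dp/w_+$ is finite and tends to zero as $\hat c\to\infty$, and $\int_{-\ell}^P dp/w_-$ is finite and tends to zero as $\check c\to\infty$.*

The proof is in the Appendix. Note that $w_-$ does not depend on $(u,\hat c)$, and $w_+$ does not depend on $(\ell,\check c)$.

**Theorem 1.** *The function $w_--w_+$ is strictly increasing on $[-\ell,u]$ and has a unique zero $p_0\in(-\ell,u)$. The control band policy with*
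$$\underline x=-\int_{-\ell}^{p_0}\frac{dp}{w_-(p)},\qquad \overline x=\int_{p_0}^{u}\frac{dp}{w_+(p)} \tag{3}$$
*is optimal, and no other band is. The function $V$ is convex and $C^2$, with $V'=-\ell$ on $(-\infty,\underline x]$ and $V'=u$ on $[\overline x,\infty)$. On the band, $V''=\min\{w_-(V'),w_+(V')\}$. Finally, $\mathcal NV\ge0$, with equality exactly on the band.*

**Proof.** By (2), $a(w_--w_+)'=(\check c+\rho p)/w_-+(\hat c-\rho p)/w_+>0$. The difference is negative at $-\ell$ and positive at $u$, which gives $p_0$.

Translate the branches so that both have $v=p_0$ at $x=0$. Their values of $q=av'+H(v)$ then agree there. Use the left branch on $[\underline x,0]$ and the right branch on $[0,\overline x]$, and set $\varphi=(q+c)/\rho$. Then $\varphi'=v$ and $\mathcal N\varphi=0$ on the band, and $\varphi''$ vanishes at its ends. Extend $\varphi$ linearly to a convex $C^2$ function on $\mathbb R$. Above the band, $\mathcal N\varphi=(\hat c-\rho u)(x-\overline x)>0$. Below it, $\mathcal N\varphi=(\check c-\rho\ell)(\underline x-x)>0$.

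For a feasible policy and $\theta\in\Theta$, Itô's formula gives
$$\mathsf E^\theta\big[\mathcal C_T+e^{-\rho T}\varphi(X_T)\big]=\varphi(x)+\mathsf E^\theta\Big[\int_0^Te^{-\rho t}\big(\mathcal N\varphi(X_t)-\pi_t\big)dt+K_T\Big].$$
Here
$$\pi_t=g(\sigma\varphi'(X_t))+\theta_t\sigma\varphi'(X_t)+f(\theta_t)$$
is nonnegative by Fenchel's inequality, and
$$K_T=\int_0^Te^{-\rho t}\big\{(\ell+\varphi'(X_t))\,dL^c_t+(u-\varphi'(X_t))\,dU^c_t\big\}+\sum_{t\le T}e^{-\rho t}\big\{\ell\Delta L_t+u\Delta U_t+\Delta\varphi(X_t)\big\}$$
is nonnegative because $-\ell\le\varphi'\le u$. The term $e^{-\rho T}\varphi(X_T)$ tends to zero by feasibility.

Under the band (3), both $K_T$ and $\mathcal N\varphi(X_t)$ vanish, so the worst-case cost is at most $\varphi(x)$. For any feasible policy, the generator $\theta_t=-g'(\sigma\varphi'(X_t))$ belongs to $\Theta$ and makes $\pi_t=0$, so the worst-case cost is at least $\varphi(x)$. Hence $V=\varphi$.

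If a band $[y_1,y_2]$ is optimal, the last inequality is an equality. With positive probability, the reflected process is pushed at each end and spends time in each subinterval. Thus $\varphi'(y_1)=-\ell$, $\varphi'(y_2)=u$, and $\mathcal N\varphi=0$ on $[y_1,y_2]$. This forces $[y_1,y_2]=[\underline x,\overline x]$. ∎

Following AFHT, we call the zero of $V'$ the *trigger*. The worst-case distortion changes direction there.

## 4 A Sharp Lower Bound on the Response to a Control Cost

Fix $u_1<u_2$ and hold all other parameters constant. A subscript $i$ refers to the problem with $u=u_i$. We write
$$I_i=[\underline x_i,\overline x_i],\qquad \varepsilon=u_2-u_1,\qquad \Delta H=H(u_2)-H(u_1).$$
For $\mu\in\mathbb R$, let
$$R_*(\mu)=\tfrac12\Big(\mu+\sqrt{\mu^2+4a\rho}\Big)$$
be the positive root of $R^2-\mu R-a\rho=0$, and put $R_*(-\infty)=0$.

**Theorem 2 (Comparative statics of one control cost).** *Fix $\alpha,\sigma,\rho,g$ and $0<u_1<u_2$, and let*
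$$\Lambda=\varepsilon R_*(\alpha-\kappa\sigma)-\Delta H .$$
*For all $(\ell,\check c,\hat c)$ that are admissible with $u_2$, we have $\underline x_2\le\underline x_1$ and*
$$(\hat c-\rho u_1)(W_2-W_1)\ \ge\ (\hat c-\rho u_1)(\overline x_2-\overline x_1)\ >\ \Lambda. \tag{4}$$
*The infimum over $(\ell,\check c,\hat c)$ of each of the first two expressions equals $\Lambda$.*

The proof evaluates each optimal band against the worst-case drift of the other problem. For a bounded measurable function $m$ on $I=[y,z]$, let $h$ solve
$$ah''+mh'-\rho h=0\ \text{ a.e.},\qquad h(y)=1,\quad h'(y)=0 .$$
Put $S(x)=\exp\big(a^{-1}\int_y^xm\big)$. Since $a(Sh')'=\rho Sh$, both $h$ and $h'$ are positive on $(y,z]$. The function $R=\rho h/h'$ is therefore positive and satisfies
$$aR'=a\rho+mR-R^2,\qquad R(y+)=\infty. \tag{5}$$
We write $R(m;I)=R(z)$.

**Lemma 2.**

1. *If $m\ge\mu$ on $I$, then $R>R_*(\mu)$.*
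2. *If $m\le\mu$ on $[y,y+d]$, then $R(y+d)\le R_*(\mu)+a/d$.*
3. *If $m\le M$, then $R'\le\rho+M^2/(4a)$ a.e.*

**Proof.** Let $E=R-R_*(\mu)$, and let $R_{**}<0$ be the other root of the quadratic. In the first case, (5) gives $aE'\ge-E(R-R_{**})$, so $E$ stays positive. In the second case, $aE'\le-E(R-R_{**})\le-E^2$ wherever $E>0$, which gives $E(y+d)\le a/d$. The third claim follows from $MR-R^2\le M^2/4$. ∎

**Lemma 3.** *Let $m_i(x)=H'(V_i'(x))$. Then $\underline x_2\le\underline x_1$, and*
$$(\hat c-\rho u_1)(\overline x_2-\overline x_1)\ge\varepsilon R(m_1;I_2)-\Delta H, \tag{6}$$
$$(\hat c-\rho u_2)(\overline x_2-\overline x_1)\le\varepsilon R(m_2;I_1)-\Delta H. \tag{7}$$

**Proof.** Put $D=V_2-V_1$, which is nonnegative by the definition of $V$. Convexity of $H$ gives
$$m_1D'\le H(V_2')-H(V_1')\le m_2D'.$$

On $I_2$ we have $\mathcal NV_2=0\le\mathcal NV_1$, and hence $aD''+m_1D'-\rho D\le0$. Also $D'(\underline x_2)\le0$ and $D'(\overline x_2)\ge\varepsilon$. Take $h$ and $S$ for the pair $(m_1,I_2)$. Then
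$$a\big(S\,(D'h-Dh')\big)'=Sh\,(aD''+m_1D'-\rho D)\le0 .$$
The function $D'h-Dh'$ is nonpositive at $\underline x_2$, so it is nonpositive at $\overline x_2$. This yields
$$\rho D(\overline x_2)\ge\varepsilon R(m_1;I_2).$$
On $I_1$ we have instead $aD''+m_2D'-\rho D\ge0$, with $D'(\underline x_1)\ge0$ and $D'(\overline x_1)\le\varepsilon$. The same computation yields
$$\rho D(\overline x_1)\le\varepsilon R(m_2;I_1).$$

Next, $\mathcal NV_i(\overline x_i)=0$ and convexity of $V_i$ imply
$$\rho V_i(x)\ge\hat c\,\overline x_i+H(u_i)+\rho u_i(x-\overline x_i),$$
with equality at $x=\overline x_i$. Therefore
$$\rho D(\overline x_2)\le(\hat c-\rho u_1)(\overline x_2-\overline x_1)+\Delta H,\qquad 
\rho D(\overline x_1)\ge(\hat c-\rho u_2)(\overline x_2-\overline x_1)+\Delta H .$$
These prove (6) and (7). The same tangent inequality at the lower barriers gives $0\le\rho D(\underline x_2)\le(\check c-\rho\ell)(\underline x_1-\underline x_2)$. ∎

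**Proof of Theorem 2.** Since $m_1\ge\alpha-\kappa\sigma$, Lemma 2 gives $R(m_1;I_2)>R_*(\alpha-\kappa\sigma)$. For $\kappa=\infty$ this is just positivity of $R$. Lemma 3 now gives (4).

For sharpness, take $0<P<\ell$ and put $\mu=H'(-P)$ and $M=H'(u_2)$. Define
$$\eta=\int_{-P}^{u_2}\frac{dp}{w_{+,2}},\qquad d=\min_{i=1,2}\int_{-\ell}^{-P}\frac{dp}{w_{+,i}},\qquad \eta'=\int_{-\ell}^{u_2}\frac{dp}{w_-}.$$
We take four limits in turn, using Lemma 1:

1. $\check c\to\infty$, so that $\eta'\to0$;
2. $\ell\to\infty$, so that $d\to\infty$;
3. $\hat c\to\infty$, so that $\eta\to0$;
4. $P\to\infty$, so that $\mu\to\alpha-\kappa\sigma$.

In particular, we may assume $\eta'<d$.

Let $z$ be the point where $V_2'(z)=-P$. The formula for $V''$ in Theorem 1 gives
$$-\eta'\le\underline x_2\le\underline x_1<0,\qquad z-\underline x_2\ge d,\qquad W_1\ge d,\qquad \overline x_2-z\le\eta+\eta'.$$
Put $z'=\min\{z,\overline x_1\}$. Then $z'-\underline x_1\ge d-\eta'$ and, by (4),
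$$\overline x_1-z'\le\eta+\eta'+\frac{|\Lambda|}{\hat c-\rho u_1}.$$
We have $m_2\le\mu$ on $[\underline x_1,z']$ and $m_2\le M$ everywhere. By Lemma 2,
$$R(m_2;I_1)\le R_*(\mu)+\frac{a}{d-\eta'}+\Big(\rho+\frac{M^2}{4a}\Big)\Big(\eta+\eta'+\frac{|\Lambda|}{\hat c-\rho u_1}\Big).$$
The right side tends to $R_*(\alpha-\kappa\sigma)$ in the iterated limit. Finally, (7) gives
$$(\hat c-\rho u_1)(W_2-W_1)\le\frac{\hat c-\rho u_1}{\hat c-\rho u_2}\big(\varepsilon R(m_2;I_1)-\Delta H\big)+(\hat c-\rho u_1)\eta'.$$
The iterated upper limit of the right side is at most $\Lambda$. Together with (4), this proves both claims about the infimum. ∎

**Corollary 1.** *Fix $\alpha,\sigma,\rho$ and $g$. The following are equivalent.*

1. *For all admissible costs, $\overline x$ is nondecreasing in $u$.*
2. *For all admissible costs, $W$ is nondecreasing in $u$.*
3. *$\kappa<\infty$ and $4\kappa(\kappa+\alpha/\sigma)\le\rho$.*

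*Both barriers move weakly outward in both $\ell$ and $u$, for all admissible costs, if and only if $\kappa<\infty$ and $4\kappa(\kappa+|\alpha|/\sigma)\le\rho$.*

**Proof.** By Theorem 2, each of the first two statements is equivalent to $\Lambda\ge0$ for all $0<u_1<u_2$. The supremum of $\Delta H/\varepsilon$ is $\alpha+\kappa\sigma$, so the condition is
$$\alpha+\kappa\sigma\le R_*(\alpha-\kappa\sigma).$$
This fails if $\kappa=\infty$. For finite $\kappa$ it holds when $\alpha+\kappa\sigma\le0$, and so does the third statement. When $\alpha+\kappa\sigma>0$, substitution in the quadratic turns it into $2\kappa\sigma(\alpha+\kappa\sigma)\le a\rho$, which is the third statement. The reflection $x\mapsto-x$ interchanges the two controls and changes the sign of $\alpha$, which gives the last claim. ∎

The two terms of $\Lambda$ have a simple interpretation. A higher $u$ raises the cost of continuing from the barrier, which favors waiting. It also raises $H(u)$, the rate at which the feared inflow adds to the cost while the DM waits. Without ambiguity the first effect always dominates, since $R_*(\alpha)>\alpha$. With ambiguity, the first effect can be governed by the lowest drift in the band while the second is governed by the highest.

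## 5 Comparative Statics from the Symmetric Base Case

The costs that approach the bound in Theorem 2 are very unequal. We now show that the barrier also falls at ordinary parameter values, in the setting of AFHT's Proposition 6.

Let $g(z)=\kappa|z|$ with $\kappa>0$, and let $\alpha=0$ and $\hat c=\check c$. We fix $\ell$, let $u$ range over $[\ell,\hat c/\rho)$, and denote the upper barrier by $\overline x(u)$. Put
$$b=\overline x(\ell),\qquad \delta=\frac{\rho\ell}{\hat c},\qquad \nu=\sqrt{\kappa^2+2\rho},\qquad C(\beta)=\cosh\nu\beta-\frac\kappa\nu\sinh\nu\beta .$$

**Theorem 3 (Comparative statics of one control cost under $\kappa$-ignorance).** *The number $\beta=b/\sigma$ is the unique positive root of*
$$(1-\delta)\,e^{\kappa\beta}C(\beta)=1. \tag{8}$$

1. *If $C(\beta)\ge1/\sqrt2$, then $\overline x$ is strictly increasing on $[\ell,\hat c/\rho)$.*
2. *If $C(\beta)<1/\sqrt2$, there is $u_0\in(\ell,\hat c/\rho)$ such that $\overline x$ is strictly decreasing on $[\ell,u_0]$ and strictly increasing afterwards. Moreover,*
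$$\overline x(u_0)>\frac{\sigma\log2}{2\kappa}.$$
3. *The second case occurs for some $\delta\in(0,1)$ if and only if $\kappa^2>2\rho$.*
4. *Fix $\sigma$, $\kappa$ and any $b>\sigma\log2/(2\kappa)$. Let $\rho\to0$, with $\delta$ determined by (8). Then the second case eventually occurs, and $\overline x(u_0)\to\sigma\log2/(2\kappa)$.*

**Proof.** Write $k=\kappa\sigma$, and let
$$G(x)=\frac\sigma\nu\,e^{-\kappa x/\sigma}\sinh\frac{\nu x}{\sigma}.$$
This function solves
$$aG''+kG'-\rho G=0 \tag{9}$$
with $G(0)=0$ and $G'(0)=1$. For $x\ge0$, its derivative $G'(x)=e^{-\kappa x/\sigma}C(x/\sigma)$ is positive. Since $(e^{kx/a}G')'\ge0$ there, we also have
$$G'(x)\ge e^{-kx/a},\qquad x\ge0. \tag{10}$$
To the right of the trigger, the slope $w=v'$ of a solution of (1) satisfies
$$aw'+kw=\rho v-c'. \tag{11}$$
Thus $w$ solves (9) away from the origin, and $aw'$ jumps by $-2\hat c$ at the origin.

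**Step 1: the symmetric band.** For $u=\ell$ we have $w_-(p)=w_+(-p)$, so $p_0=0$ and the band is $[-b,b]$. The conditions $w(b)=0$ and $aw'(b)=-(1-\delta)\hat c$ give
$$w(x)=-\frac{(1-\delta)\hat c}{a}\,G(x-b),\qquad 0\le x\le b .$$
Equation (11) at $0+$ now reduces to (8). The function $e^{\kappa\beta}C(\beta)$ has derivative $(2\rho/\nu)e^{\kappa\beta}\sinh\nu\beta$, and it increases from $1$ to $\infty$. Hence the root is unique, and $\delta\mapsto\beta$ maps $(0,1)$ onto $(0,\infty)$.

**Step 2: a formula for the barrier.** Continue the left branch past the trigger, and let $(2\hat c/a)Y(\xi)$ be its slope at distance $\xi\ge0$ from the trigger. At $\xi=0$ this slope equals $w(0)$ from Step 1, and by (11) its derivative is larger by $2\hat c/a$. Therefore
$$Y(\xi)=G(\xi)-\frac{1-\delta}{2}\,G(\xi-b).$$
This function is positive and tends to infinity. At any critical point, $aY''=\rho Y>0$. So $Y$ has at most one critical point, which is its minimum. By (8),
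$$Y'(b)=e^{-\kappa\beta}\Big(C(\beta)-\frac1{2C(\beta)}\Big). \tag{12}$$

Positive solutions of the second equation in (2) cannot cross, so $w_+$ is strictly increasing in $u$. By Theorem 1, so is $p_0$. For $u\ge\ell$, the trigger therefore lies at $-t(u)$, where $t(u)=\int_0^{p_0}dp/w_-$ is strictly increasing and $t(\ell)=0$. The jump at the origin gives
$$\frac a{2\hat c}V''(x)=Y(t(u)+x)-G(x),\qquad 0\le x\le\overline x(u). \tag{13}$$
Putting $\xi(u)=t(u)+\overline x(u)$, we obtain
$$G(\overline x(u))=Y(\xi(u)),\qquad \xi(\ell)=b. \tag{14}$$

The function $\xi$ is strictly increasing. Indeed, suppose $u_1<u_2$ and $\xi(u_2)\le\xi(u_1)$. Since $V_1''\ge0$, equation (13) gives
$$Y(\xi(u_2))\ge G(\xi(u_2)-t(u_1))>G(\xi(u_2)-t(u_2)),$$
which contradicts (14).

**Step 3: the two cases.** If $C(\beta)\ge1/\sqrt2$, then $Y$ is strictly increasing on $[b,\infty)$ by (12). Claim 1 follows from (14).

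Otherwise $Y$ has its minimum at some $\xi_0>b$. As $Y(\xi_0)<Y(b)=G(b)$, there is $x_0\in(0,b)$ with $G(x_0)=Y(\xi_0)$. Put $t_0=\xi_0-x_0>0$. Follow the left branch to distance $t_0$ past the trigger, take that point as the origin, and continue (1) with $c'=\hat c$.

The resulting slope is $(2\hat c/a)(Y(t_0+x)-G(x))$. It is positive on $[0,x_0)$ and vanishes at $x_0$. Let $u_0=v(x_0)>0$. Since $Y'(\xi_0)=0$, equation (11) at $x_0$ reads
$$G'(x_0)=\tfrac12\Big(1-\frac{\rho u_0}{\hat c}\Big). \tag{15}$$
Thus $u_0<\hat c/\rho$, and the piece on $[0,x_0]$ is part of the right branch for $u_0$. It meets the left branch at a positive value of $v$, so $u_0>\ell$. Moreover, $\overline x(u_0)=x_0$ and $\xi(u_0)=\xi_0$.

The monotonicity in Claim 2 now follows from (14). By (10) and (15), $e^{-kx_0/a}<1/2$, which is the stated floor.

**Step 4: the threshold and the floor.** The minimum of $C$ over $(0,\infty)$ is
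$$\sqrt{1-\kappa^2/\nu^2}=\sqrt{\frac{2\rho}{\kappa^2+2\rho}} .$$
It is below $1/\sqrt2$ exactly when $\kappa^2>2\rho$. With Step 1, this proves Claim 3.

In the limit of Claim 4, $C(\beta)\to e^{-\kappa\beta}<1/\sqrt2$ and $\delta\to0$. Also $G$ converges pointwise to $G_0(x)=(a/k)(1-e^{-kx/a})$. For each fixed $\xi$, (10) gives
$$G_0(x_0)\le G(x_0)\le Y(\xi)\longrightarrow G_0(\xi)-\tfrac12G_0(\xi-b).$$
The last expression tends to $a/(2k)$ as $\xi\to\infty$. Hence $\limsup x_0\le(a/k)\log2$, which matches the floor. ∎

**Example 1.** By (8), the second case occurs exactly when $C(\beta_0)<1/\sqrt2$, where $\beta_0=\kappa^{-1}\log\big(\sqrt2/(1-\delta)\big)$. Figure 2 of AFHT uses $\rho=0.1$, $\ell=u=2$ and $\hat c=\check c=1$, so that $\delta=0.2$. Then
$$C(\beta_0)\approx0.680\ \text{ for }\kappa=0.5,\qquad C(\beta_0)\approx0.594\ \text{ for }\kappa=1 .$$
Both values are below $1/\sqrt2\approx0.707$. In both cases, and for every $\sigma$, a small rise in $u$ lowers the upper barrier. For $\kappa=1$, evaluating (8), (14) and (15) shows that raising $u$ from $2$ to about $4.2$ lowers it from about $1.04\sigma$ to about $0.65\sigma$.

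**Remark 1.** The proof of Proposition 6 in AFHT raises one cost and compares the two marginal cost functions under the same worst-case measure and the same trigger. Step 2 shows that the trigger moves. As $u$ rises, the DM fears an inflow over a larger range of cash levels, and this can outweigh the direct effect. Two parts of their statement remain true. The opposite barrier moves outward (Lemma 3), and the symmetric band does not narrow when both costs rise together (Corollary 2 below).

## 6 Comparative Statics of Both Control Costs and of Risk

We now keep the parameters symmetric and return to a general $g$. The band is $[-b,b]$, and we write $b=b(u,\sigma)$, where $u$ is the common control cost. For $g\not\equiv0$ and $\lambda>1$, define
$$\Psi_g(\lambda)=\inf\Big\{\frac{g'(z)}{g'(\lambda z)}:\ z>0,\ g'(\lambda z)>0\Big\}\in[0,1].$$

**Theorem 4 (Comparative statics under symmetry).** *Let $g\not\equiv0$, $\sigma>0$ and $\lambda>1$. Then*
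$$\inf\frac{b(\lambda u,\sigma)}{b(u,\sigma)}=\Psi_g(\lambda),\qquad \inf\frac{b(u,\lambda\sigma)}{b(u,\sigma)}=\lambda\,\Psi_g(\lambda).$$
*Each infimum is over all $(\rho,\hat c,u)$ for which both problems have admissible costs.*

**Proof.** Put $\omega(t)=w_+(u(1-t))/u$ for $t\in[0,1]$. By (2) and (3),
$$\omega'=m+\frac n\omega,\qquad \omega(0)=0,\qquad b=\int_0^1\frac{dt}{\omega(t)}, \tag{16}$$
where
$$m(t)=\frac2\sigma\,g'\big(\sigma u(1-t)\big),\qquad n(t)=\frac2{\sigma^2}\Big(\frac{\hat c}u-\rho(1-t)\Big)>0 .$$

**Step 1: comparison.** Consider two problems of the form (16) and a constant $K>0$. We claim that
$$m_2\le Km_1\ \text{ and }\ n_2\le K^2n_1\quad\Longrightarrow\quad b_2\ge b_1/K. \tag{17}$$
Indeed, $K\omega_1$ solves (16) with coefficients $Km_1$ and $K^2n_1$. The difference $\omega_2-K\omega_1$ starts at zero and is nonincreasing wherever it is positive. Hence $\omega_2\le K\omega_1$.

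Write $\Psi=\Psi_g(\lambda)$. The lower bounds are trivial if $\Psi=0$, so suppose $\Psi>0$. Replacing $u$ by $\lambda u$ gives $m_2\le m_1/\Psi$ and $n_2\le n_1$, so (17) applies with $K=1/\Psi\ge1$. Replacing $\sigma$ by $\lambda\sigma$ gives $m_2\le m_1/(\lambda\Psi)$ and $n_2=n_1/\lambda^2$, so (17) applies with $K=1/(\lambda\Psi)\ge1/\lambda$. This proves both lower bounds.

**Step 2: small holding costs.** The function $m$ is nonnegative and nonincreasing, with $m(0+)=\mu:=2g'(\sigma u)/\sigma$. Put $\underline n=n(0)$ and $\overline n=n(1)$. Then
$$\max\Big\{\int_0^tm,\ \sqrt{2\underline n\,t}\Big\}\le\omega(t)\le\mu t+\sqrt{2\overline n\,t}. \tag{18}$$
The lower bounds follow from $\omega'\ge m$ and $(\omega^2)'\ge2\underline n$. The function on the right is a supersolution of (16), so the upper bound follows as in Step 1.

If $\mu>0$ and $\underline n<1$, then (18) gives
$$\frac2\mu\log\Big(1+\frac{\mu}{\sqrt{2\overline n}}\Big)\le b\le\sqrt2+\int_{\underline n}^1\frac{dt}{\int_0^tm}. \tag{19}$$
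Let $\hat c\to0$ with $\rho/\hat c$ fixed. Both $\underline n$ and $\overline n$ are then constant multiples of $\hat c$. Since $\int_0^tm\sim\mu t$ as $t\to0$, we obtain
$$\frac{b(u,\sigma)}{\log(1/\hat c)}\longrightarrow\frac{\sigma}{2g'(\sigma u)}. \tag{20}$$
If $\mu=0$, then $b\ge\sqrt{2/\overline n}$, and (20) holds with limit $+\infty$.

Now take $z$ with $g'(\lambda z)>0$, and set $u=z/\sigma$ and $\rho=\hat c/(2\lambda u)$. By (20), the two ratios in the theorem tend to $g'(z)/g'(\lambda z)$ and $\lambda g'(z)/g'(\lambda z)$. Taking the infimum over $z$ completes the proof. ∎

**Corollary 2.** *Consider the symmetric model.*

1. *The band never narrows as the common control cost rises, for all $\rho$, $\sigma$ and admissible costs, if and only if $g(z)=\kappa|z|$ for some finite $\kappa\ge0$.*
2. *The band never narrows as $\sigma$ rises, for all $\rho$ and admissible costs, if and only if $g'(z)/z$ is nonincreasing on $(0,\infty)$.*

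**Proof.** For $g\equiv0$, both monotonicity statements follow from (17) with $K=1$. Otherwise apply Theorem 4. We have $\Psi_g(\lambda)=1$ for all $\lambda>1$ exactly when $g'$ is constant on $(0,\infty)$. We have $\lambda\Psi_g(\lambda)\ge1$ for all $\lambda>1$ exactly when $g'(\lambda z)\le\lambda g'(z)$ for all $\lambda>1$ and $z>0$. ∎

For $g(z)=|z|^r$ with $r\ge1$, the two infima in Theorem 4 are $\lambda^{1-r}$ and $\lambda^{2-r}$. Under relative entropy, therefore, risk never narrows the symmetric band. Doubling the control costs can shrink it to any fraction above one half, but no further.

**Example 2.** Let $g(z)=z^2/2$, $\sigma=\hat c=1$ and $\rho=0.01$. For $u=5$, the lower bound in (19) gives
$$b\ge0.2\log\big(1+10/\sqrt{0.8}\big)>0.49 .$$
For $u=20$, (18) gives $\omega(t)\ge\max\{20t(2-t),\,0.4\sqrt t\}$. Splitting the integral in (16) at $t=10^{-4}$ yields
$$b\le0.05+\tfrac1{40}\log19999<0.30 .$$
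Thus quadrupling both control costs narrows the band by more than a third.

## 7 Managerial Implication

Under the reference prior, a band of width $W$ uses $U$ and $L$ at the long-run rates
$$\frac{\alpha}{1-e^{-\alpha W/a}}\qquad\text{and}\qquad\frac{\alpha}{e^{\alpha W/a}-1},$$
both of which equal $a/W$ when $\alpha=0$ (Harrison, 2013). Both rates are strictly decreasing in $W$. Whenever the band narrows in Sections 4 and 6, a firm whose reference model is correct therefore transacts more after transactions become dearer. A fee or tax intended to reduce turnover can increase it.

The results also separate two models of ambiguity that are often treated as substitutes. Under $\kappa$-ignorance, the worst-case distortion is already at its bound, so higher stakes cannot enlarge it. Under relative entropy, higher stakes do enlarge it. A symmetric band that narrows after a rise in the common control cost, with everything else unchanged, is compatible with the second model and rules out the first.

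## 8 Conclusion

We have determined when higher control costs delay intervention in a Brownian cash-management model with piecewise linear holding costs and penalized drift ambiguity. For a single cost, the answer is an explicit inequality between ambiguity, drift and discounting, obtained from a sharp lower bound on the response of the band. For both costs together in the symmetric model, the classical conclusion characterizes $\kappa$-ignorance.

Two questions remain open. The infima in Theorem 4 range over all discount rates, and we have not computed them for a fixed $\rho$. Our sharpness arguments also rely on constant coefficients and piecewise linear holding costs, so the thresholds for mean-reverting cash flows or general convex costs require further work.

## References

Archankul, A., G. Ferrari, T. Hellmann and J.J.J. Thijssen (2025). Singular control in a cash management model with ambiguity. *European Journal of Operational Research*. Results and figures are numbered as in arXiv:2309.12014.

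Archankul, A. and J.J.J. Thijssen (2025). Singular control in inventory management with smooth ambiguity. arXiv:2505.07761.

Azze, A., B. D'Auria and G. Ferrari (2026). Robust ergodic control of jump-diffusion systems under drift and intensity uncertainty. arXiv:2605.24646.

Chakraborty, P., A. Cohen and V.R. Young (2023). Optimal dividends under model uncertainty. *SIAM Journal on Financial Mathematics* 14.

Chen, Z. and L. Epstein (2002). Ambiguity, risk, and asset returns in continuous time. *Econometrica* 70.

Cohen, A. (2019). Brownian control problems for a multiclass M/M/1 queueing problem with model uncertainty. *Mathematics of Operations Research* 44.

Ferrari, G. and T. Vargiolu (2020). On the singular control of exchange rates. *Annals of Operations Research* 292.

Gwee, J. and M. Zervos (2025). A risk-sensitive ergodic singular stochastic control problem. arXiv:2509.09835.

Hansen, L.P. and T.J. Sargent (2001). Robust control and model uncertainty. *American Economic Review* 91.

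Harrison, J.M. (2013). *Brownian Models of Performance and Control*. Cambridge University Press.

Harrison, J.M. and M.I. Taksar (1983). Instantaneous control of Brownian motion. *Mathematics of Operations Research* 8.

Hobson, D., A.S.L. Tse and Y. Zhu (2019). Optimal consumption and investment under transaction costs. *Mathematical Finance* 29.

Maccheroni, F., M. Marinacci and A. Rustichini (2006). Dynamic variational preferences. *Journal of Economic Theory* 128.

Matomäki, P. (2012). On solvability of a two-sided singular control problem. *Mathematical Methods of Operations Research* 76.

## Appendix: Proof of Lemma 1

We treat the right branch. The left branch follows by the reflection $x\mapsto-x$.

Since $H$ is locally Lipschitz, (1) has a unique local solution. Let $y\ge0$ be the distance traveled backward, let a dot denote $d/dy$, and put $w=-\dot v$. Then $w=(q-H(v))/a$ is locally Lipschitz and $w(0)=0$.

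If $M_0$ is a Lipschitz constant for $H$ near $u$, then for almost every small $y$,
$$a\dot w\ge\hat c-\rho v-M_0|w|>0 .$$
Hence $w>0$ and $v<u$ for small $y>0$. As long as $w>0$, the function $v$ is strictly monotone. Since $H$ is differentiable off a countable set,
$$a\dot w=\hat c-\rho v+H'(v)w\quad\text{a.e.} \tag{21}$$

Fix $P>0$ and choose $M>0$ with $|H'|\le M$ on $[-P,u]$. While $v\ge-P$, equation (21) gives $a\dot w\ge\hat c-\rho u-Mw$. Therefore
$$w(y)\ge\frac{\hat c-\rho u}{M}\big(1-e^{-My/a}\big). \tag{22}$$
As $P$ is arbitrary, $w$ never returns to zero.

Equation (21) also gives
$$a\dot w\le\hat c-\rho u+\rho(u-v)+|H'(u)|\,w,$$
and the derivative of $u-v$ is $w$. Gronwall's inequality, applied to $w+(u-v)$, rules out explosion. The branch is therefore global.

By (22), $v$ reaches every level $-P$ after a finite distance. This distance equals $\int_{-P}^udp/w_+$. It tends to zero as $\hat c\to\infty$ by (22), and to infinity as $P\to\infty$ because there is no explosion. Finally, $v$ is a $C^1$ change of variable away from $y=0$. This gives the stated regularity of $w_+$, and dividing (21) by $\dot v=-w$ gives (2). ∎
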